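\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short proof of redescendence\\
in the ordinal response model via a rectangle bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns the effect of outliers on divergence-based inference in the
ordinal response model. The main theorem of Momozaki and Nakagawa (2022) states that
the influence functions for the density-power and $\gamma$-divergences with tuning
parameter $\alpha$ are bounded and redescendent whenever the error density satisfies
$u\,g(u)^\alpha\to0$. We give one short proof for both divergences and all parameters.
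It rests on the fact that the probability of a category is at least the area of a
rectangle under $g$.

The original proof uses two assumptions that are absent from the statement, one on the
direction of the outlier and one on the local behaviour of $g$. We show that the
statement is false if either is simply omitted. Our proof keeps the first and weakens
the second, enough to cover the probit, logit, log-log and complementary log-log links.
For log-concave densities the resulting condition is necessary and sufficient. We also
prove that the original tail condition, with no local assumption, gives redescendence
after averaging over unit intervals.
\end{abstract}

\noindent{\bf Keywords}: density-power divergence; $\gamma$-divergence; influence
function; link function; log-concave density; redescendence

\medskip
\noindent{\bf Mathematics Subject Classification}: Primary 62F35; Secondary 62J12

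\section{Introduction}

Responses such as the grade of a symptom or the rating of a product have an order but
no numerical scale. The ordinal response model \citep{mccullagh} regards such a response
as the interval into which a latent linear variable falls. The distribution function $G$
of the latent error is called the link function, and we write $g$ for its density.

Although the response takes finitely many values, one observation with an extreme
covariate can dominate the fit. The influence function \citep{hampel} measures this
effect. One wants it to be bounded and, better still, redescendent, that is, to vanish as
the observation moves away. \citet{croux13} and \citet{iannario} obtained bounded
influence by weighting the observations, and \citet{scalera} studied the links for which
maximum likelihood already has bounded influence.

\citet{pyne} applied the density-power (DP) divergence of \citet{basu98} to this model.
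\citet{mn} considered both this divergence and the $\gamma$-divergence
\citep{jones,fujisawa}. Their main result (Theorem~4, repeated for the
$\gamma$-divergence as Theorem~5) states that, for a tuning parameter $0<\alpha\le1$,
the influence functions are bounded and redescendent if
\begin{equation}\label{T}
\lim_{|u|\to\infty}|u|\,g(u)^\alpha=0. \tag{T}
\end{equation}
Their Appendix~A.2 treats the two terms of the DP influence function of a regression
coefficient separately, applies the mean value theorem to a category probability, and
compares the orders of $g$ at different points. The cutpoints and the
$\gamma$-divergence are left to analogy.

That argument takes the covariates to grow no faster than the linear predictor. It also
takes $g$ to keep its order under bounded shifts, that is, for some $c>0$,
\begin{equation}\label{U}
g(u+s)\ge c\,g(u)\qquad\text{for $|s|\le1$ and all large $|u|$}. \tag{U}
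\end{equation}
Neither assumption follows from \eqref{T}, and \eqref{U} fails for the probit, log-log
and complementary log-log links. Moreover, the mean value theorem does not apply to the
first and last categories, whose intervals are infinite.

We do not prove the statement word for word, because in that form it is false
(Theorem~\ref{thm:sharp}). We prove its conclusion under assumptions weaker than those
of the original proof (Theorem~\ref{thm:main}). One triangle inequality handles both
divergences and all parameters, and one rectangle under $g$ handles all categories. The
whole proof is Appendix~A.1, and it uses no outside result. The other appendices verify
the usual links and give complementary results.

The closest other work is that of \citet{hayashi} on binary responses. They control both
divergences through ratios such as $|u|g(u)\{1-G(u)\}^{\alpha-1}$, and our function $A$
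below is the analogue for several categories. Their Lemma~1 asserts that this ratio
vanishes for $0<\alpha<1$ whenever $g$ decays exponentially;
Theorem~\ref{thm:sharp}(ii) shows that a local assumption is needed there as well. The
mechanism behind Theorem~\ref{thm:sharp}(i), a large covariate with a moderate linear
predictor, is known from logistic regression \citep{croux03,basu16}. Bounding an integral
below by a rectangle is, of course, a standard device.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:if} states the main theorem
and its complements, and Section~\ref{sec:concl} closes with remarks. The proofs are
collected in the Appendix.

\section{Ordinal response model and its estimating functions}\label{sec:model}

Let $M\ge2$ and $-\infty=\delta_0<\delta_1<\cdots<\delta_M=\infty$. Given $\bx\in\R^p$,
the response is $y=m$ when $\delta_{m-1}<\bx^\top\bb+\varepsilon\le\delta_m$, where
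$\varepsilon\sim G$. The parameter $(\bb,\bm\delta)$ is fixed, with $\bb\ne\bm0$. We take
$g$ continuous and $G$ strictly increasing, so that the functions below are defined and
continuous, as the original proof also requires. Put
\[
t=\bx^\top\bb,\qquad u_l=\delta_l-t,\qquad f_m=G(u_m)-G(u_{m-1}),\qquad
h=\min\Bigl\{1,\ \min_{1\le m\le M}(\delta_m-\delta_{m-1})\Bigr\}.
\]
Thus $f_m>0$ is the probability of the $m$th \emph{cell} $(u_{m-1},u_m]$, and every cell
has length at least $h$. With $\nabla$ the gradient in $(\bb,\bm\delta)$, define
\begin{equation}\label{v}
v_m=f_m^{\alpha-1}\nabla f_m
=f_m^{\alpha-1}\{g(u_m)\nabla u_m-g(u_{m-1})\nabla u_{m-1}\},
\qquad S=\sum_{m=1}^M f_m^{1+\alpha},
\end{equation}
where the terms at $u_0$ and $u_M$ are absent.

We write $\alpha\in(0,1]$ for the tuning parameter of either divergence. The functions in
the theorems of \citet{mn}, namely their equations (14), (15), (17) and (18), are the
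components of
\begin{equation}\label{psi}
\psi_{DP}(y|\bx)=v_y-\sum_{m=1}^M f_mv_m,\qquad
\psi_\gamma(y|\bx)=S\,v_y-f_y^\alpha\sum_{m=1}^M f_mv_m .
\end{equation}
We denote the components by $\psi(y|\bx;\beta_k)$ and $\psi(y|\bx;\delta_l)$. The
influence function of the M-estimator with estimating function $\psi$ is a constant
nonsingular matrix times $\psi$. As in that paper, we therefore work with $\psi$ itself.

\begin{rem}[Form of the $\gamma$-divergence]
The function $\psi_\gamma$ is a positive multiple of
$\nabla(f_y^\alpha S^{-\alpha/(1+\alpha)})$, which normalizes each observation
separately. Normalizing over the whole sample, as in equation (9) of \citet{mn}, gives a
different estimating equation; \citet{kawashima} compare the two forms. Both the original
theorem and ours are statements about \eqref{psi}.
\end{rem}

\section{Influence functions and conditions on the link function}\label{sec:if}

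The assumption that the covariates grow no faster than the linear predictor means that
$\bx$ stays in a set
\[
\mathcal X_K=\{\bx:\|\bx\|\le K(1+|\bx^\top\bb|)\},\qquad K>0.
\]
If $p=1$, then $\mathcal X_K=\R$ for $K\ge1/|\beta|$, so nothing is excluded. In general,
every line not orthogonal to $\bb$ lies in some $\mathcal X_K$. We call $\psi$
\emph{redescendent} on a set if, for every $y$, $\psi(y|\bx)\to\bm0$ as
$\|\bx\|\to\infty$ in that set.

\subsection{Case: Density-Power and $\gamma$-divergences}

We weaken \eqref{U} by letting the range of the shift shrink as $|u|$ grows.

\begin{thm}\label{thm:main}
Let $0<\alpha\le1$ and assume \eqref{T}. If $\alpha<1$, assume also that there are $c>0$
and radii $r(u)\in(0,1]$, defined for all large $|u|$, such that
\begin{equation}\label{R}
g(u+s)\ge c\,g(u)\ \text{ for }|s|\le r(u),\qquad
\lim_{|u|\to\infty}|u|\,g(u)^\alpha r(u)^{\alpha-1}=0. \tag{R}
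\end{equation}
Then there is a continuous function $A$ with $tA(t)\to0$ as $|t|\to\infty$ such that
$\psi=\psi_{DP}$ and $\psi=\psi_\gamma$ satisfy
\begin{equation}\label{bound}
|\psi(y|\bx;\beta_k)|\le|x_k|\,A(\bx^\top\bb),\qquad
|\psi(y|\bx;\delta_l)|\le A(\bx^\top\bb)
\end{equation}
for all $y$, $\bx$, $k$ and $l$. In particular, both functions are bounded and
redescendent on every $\mathcal X_K$.
\end{thm}

\noindent Appendix~A.1 contains the proof.

With $r\equiv1$, condition \eqref{R} is exactly \eqref{U} together with \eqref{T}.
Theorem~\ref{thm:main} therefore contains the original result in the setting of its
proof. The shrinking radius also reaches the links that \eqref{U} misses.

\begin{cor}\label{cor}
Suppose that, for large $|u|$, $g$ is positive and differentiable and $u\,(g^\alpha)'(u)$
is bounded. Then \eqref{T} implies the conclusion of Theorem~\ref{thm:main}. In
particular, the conclusion holds for the probit, logit, log-log and complementary log-log
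links for every $0<\alpha\le1$.
\end{cor}

\noindent This is verified in Appendix~A.2.

\subsection{Case: the tail condition alone}

The next theorem shows that neither the sets $\mathcal X_K$ nor condition \eqref{R} can
be deleted from Theorem~\ref{thm:main}.

\begin{thm}\label{thm:sharp}
Let $\psi$ be either $\psi_{DP}$ or $\psi_\gamma$.
\begin{enumerate}
\item[(i)] If $p\ge2$, then $\psi$ is unbounded on $\{1,\dots,M\}\times\R^p$ for every
link and every $0<\alpha\le1$.
\item[(ii)] Let $p=1$. There is a positive, symmetric, log-concave density that satisfies
\eqref{T} for every $\alpha>0$ and for which $\psi$ is unbounded for every $0<\alpha<1$.
\item[(iii)] Let $p=1$ and $0<\alpha<1$, and let $g$ be log-concave. Then $\psi$ is
redescendent if and only if \eqref{R} holds for some $c$ and $r$.
\end{enumerate}
\end{thm}

\noindent Appendix~A.3 proves the three parts.

The large values in (ii) occur only on very short intervals. Once the covariate of the
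outlier is spread over a unit interval, the original condition suffices for every link.

\begin{thm}\label{thm:avg}
Let $0<\alpha\le1$ and assume only \eqref{T}. Let $\psi$ be either $\psi_{DP}$ or
$\psi_\gamma$, and let $\bx_0,\bm e\in\R^p$ with $\bm e^\top\bb\ne0$. Then, for every $y$,
\[
\int_z^{z+1}\|\psi(y|\bx_0+s\bm e)\|\,ds
\]
is bounded in $z$ and tends to zero as $|z|\to\infty$.
\end{thm}

\noindent The proof, in Appendix~A.4, is a direct integration.

\subsection{Case: maximum likelihood method}

Theorem~3 of \citet{mn} is the contrasting statement that no link makes the likelihood
score $\nabla\log f_y$ redescendent. Their idea is that redescendence would force a
non-integrable tail. Applying this idea to a category probability, instead of to $g$,
removes the need to differentiate $g$ or to appeal to \citet{scalera}.

\begin{thm}\label{thm:ml}
Let $M\ge3$ and $\bx=t\bb/\|\bb\|^2$. For every link, neither the $\bb$-part nor the
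$\delta_2$-component of $\nabla\log f_2$ tends to zero as $t\to\infty$.
\end{thm}

\noindent See Appendix~A.5 for the proof.

\begin{rem}[Binary responses]
The restriction $M\ge3$ is necessary. Let $M=2$ and $p=1$, and take a symmetric $g$ with
$1-G(u)=1/\log u$ for large $u$. Then $ug(u)/\{1-G(u)\}=1/\log u\to0$ and
$ug(u)/G(u)\to0$ as $u\to\infty$, so the score is redescendent.
\end{rem}

\section{Conclusion and remarks}\label{sec:concl}

The DP and $\gamma$-divergences give redescendent influence functions for the same
reason. Both are controlled by the quantities $g(u_l)f_m^{\alpha-1}$, where $u_l$ is an
endpoint of the $m$th cell. A rectangle of width proportional to $r$ inside that cell
bounds each of these by a multiple of $g^\alpha r^{\alpha-1}$.

Condition \eqref{T} leaves out the factor $r^{\alpha-1}$. The omission is harmless for
the four usual links, for $\alpha=1$, and after local averaging, but not in general.
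Among log-concave densities, restoring the factor gives the exact condition. Outside that
class we claim sufficiency only.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proof of Theorem \ref{thm:main}}

Since $f_m$ and $S$ lie in $(0,1]$, both functions in \eqref{psi} are linear combinations
of $v_1,\dots,v_M$ with coefficients in $[-1,1]$. Also
$\partial u_l/\partial\beta_k=-x_k$ and $\partial u_l/\partial\delta_j\in\{0,1\}$. Hence
\eqref{v} and the triangle inequality give \eqref{bound}, for any link, with the
continuous function
\begin{equation}\label{A}
A(t)=\sum_{l=1}^{M-1}g(u_l)\bigl(f_l^{\alpha-1}+f_{l+1}^{\alpha-1}\bigr).
\end{equation}

If $\alpha=1$, then $tA(t)\to0$ by \eqref{T}, because $|u_l|/|t|\to1$. Let $\alpha<1$ and
let $|t|$ be large. For $m\in\{l,l+1\}$, the $m$th cell contains an interval of length
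$h\,r(u_l)$ with endpoint $u_l$, and $g\ge c\,g(u_l)$ on this interval. Thus
$f_m\ge ch\,r(u_l)g(u_l)$, and by \eqref{R}
\[
g(u_l)f_m^{\alpha-1}=g(u_l)^\alpha\Bigl(\frac{g(u_l)}{f_m}\Bigr)^{1-\alpha}
\le(ch)^{\alpha-1}g(u_l)^\alpha r(u_l)^{\alpha-1}=o(1/|t|).
\]
So $(1+|t|)A(t)$ tends to zero and, being continuous, is bounded. The last assertion
follows because $\|\bx\|\le K(1+|t|)$ on $\mathcal X_K$. \qed

\subsection*{A.2\quad Proof of Corollary \ref{cor}}

Write $q=g^\alpha$, and choose $L>0$ with $|uq'(u)|\le L$ for large $|u|$. For large
$|u|$ and $|s|\le1$ we then have $|q(u+s)-q(u)|\le2L|s|/|u|$. Put $r(u)=|u|q(u)/(4L)$,
which is eventually in $(0,1]$ by \eqref{T}. Then $q(u+s)\ge q(u)/2$ for $|s|\le r(u)$,
and
\[
|u|\,q(u)\,r(u)^{\alpha-1}=(4L)^{1-\alpha}\{|u|q(u)\}^\alpha\to0 .
\]
This is \eqref{R} with $c=2^{-1/\alpha}$.

For the four links, $g(u)$ is proportional to $e^{-u^2/2}$, $\cosh^{-2}(u/2)$,
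$\exp(-u-e^{-u})$ and $\exp(u-e^u)$, and $(\log g)'(u)$ equals $-u$, $-\tanh(u/2)$,
$e^{-u}-1$ and $1-e^u$, respectively. In each case, for every $\alpha>0$, both $uq$ and
$uq'=\alpha uq\,(\log g)'$ tend to zero as $|u|\to\infty$. \qed

\subsection*{A.3\quad Proof of Theorem \ref{thm:sharp}}

(i) Choose $\bx_0$ with $g(u_1)>0$, and choose $\bm w\ne\bm0$ orthogonal to $\bb$. Along
$\bx=\bx_0+n\bm w$, the numbers $u_l$, $f_m$ and $S$ are constant. The $\bb$-parts of
$v_1$ and $v_M$ are $-g(u_1)f_1^{\alpha-1}\bx$ and $g(u_{M-1})f_M^{\alpha-1}\bx$. Hence
the $\bb$-parts of
\begin{align*}
\psi_{DP}(1|\bx)-\psi_{DP}(M|\bx)&=v_1-v_M,\\
f_1^{-\alpha}\psi_\gamma(1|\bx)-f_M^{-\alpha}\psi_\gamma(M|\bx)
&=S\,(f_1^{-\alpha}v_1-f_M^{-\alpha}v_M)
\end{align*}
are fixed nonzero multiples of $\bx$. They are unbounded as $n\to\infty$.

\medskip
For (ii) and (iii), let $p=1$ and $y=M$, and let $x=(\delta_{M-1}-u)/\beta$ with
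$u\to\infty$, so that $u_{M-1}=u$. A log-concave density decays at least exponentially,
and therefore satisfies \eqref{T} for every $\alpha>0$. In particular,
\[
\sum_m f_mv_m=\sum_m f_m^\alpha\nabla f_m=O\Bigl(|x|\sum_l g(u_l)\Bigr)\to\bm0 .
\]
Jensen's inequality gives $S\ge M^{-\alpha}$. Hence, for either divergence,
\begin{equation}\label{H}
\psi(M|x;\beta)=a(u)\,xH(u)+o(1),\qquad H(u)=g(u)\{1-G(u)\}^{\alpha-1},
\end{equation}
where $M^{-\alpha}\le a(u)\le1$. Likewise $\psi(M|x;\delta_{M-1})=-a(u)H(u)+o(1)$.

\medskip
(ii) Define an even continuous function $V$ recursively: $V(0)=0$, and $V$ is linear on
$[n,n+1]$ with slope $k_n=\exp\{nV(n)\}$ for $n=0,1,\dots$. The slopes increase from
$k_0=1$, so $V$ is convex and $V(u)\ge|u|$. Thus $g=e^{-V}/Z$, with $Z=\int e^{-V}$, is a
positive, symmetric, log-concave density. For $u\ge n$ we have
$g(u)\le g(n)e^{-k_n(u-n)}$, whence $1-G(n)\le g(n)/k_n$. For every $0<\alpha<1$ it
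follows that
\[
H(n)\ge g(n)^\alpha k_n^{1-\alpha}
=Z^{-\alpha}\exp\bigl[\{(1-\alpha)n-\alpha\}V(n)\bigr]\to\infty .
\]
By \eqref{H} and the line after it, the $\beta$- and $\delta_{M-1}$-components are both
unbounded.

\medskip
(iii) Sufficiency is Theorem~\ref{thm:main}. Conversely, if $\psi$ is redescendent, then
$uH(u)\to0$ as $u\to\infty$ by \eqref{H}. Take $u$ so large that $g$ is nonincreasing on
$[u-1,\infty)$, and choose $\rho>0$ with $g(u+\rho)=g(u)/e$. The inequality in \eqref{R}
then holds with $c=1/e$ and $r(u)=\min\{1,\rho\}$. Concavity of $\log g$ gives
$g(u+s)\le g(u)e^{-s/\rho}$ for $s\ge\rho$, so
\[
1-G(u)\le\rho\,g(u)+g(u)\int_\rho^\infty e^{-s/\rho}\,ds\le2\rho\,g(u).
\]
Therefore $g(u)^\alpha\rho^{\alpha-1}\le2H(u)$, and
\[
u\,g(u)^\alpha r(u)^{\alpha-1}\le u\,g(u)^\alpha+2uH(u)\to0 .
\]
Reflecting the latent variable replaces $g(u)$ by $g(-u)$ and exchanges the first and
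last categories, which gives the same conclusion as $u\to-\infty$. \qed

\subsection*{A.4\quad Proof of Theorem \ref{thm:avg}}

The bounds \eqref{bound} hold for any link, with $A$ as in \eqref{A}. As $t$ runs over
$[T,T+h]$, the point $u_l$ runs over $[a,b]$, where $b=\delta_l-T$ and $a=b-h$. Every cell
has length at least $h$, so $f_l\ge G(u_l)-G(a)$ and $f_{l+1}\ge G(b)-G(u_l)$. The
integral over $[T,T+h]$ of the $l$th term of \eqref{A} is therefore at most
\begin{align*}
&\int_a^b g(u)\bigl[\{G(u)-G(a)\}^{\alpha-1}+\{G(b)-G(u)\}^{\alpha-1}\bigr]\,du\\
&\qquad=\frac2\alpha\{G(b)-G(a)\}^\alpha\le\frac2\alpha\max_{[a,b]}g^\alpha ,
\end{align*}
which is $o(1/|T|)$ by \eqref{T}.

As $s$ runs over $[z,z+1]$, the linear predictor $t=(\bx_0+s\bm e)^\top\bb$ runs at
constant speed over an interval of length $|\bm e^\top\bb|$. This interval is covered by
a fixed number of intervals $[T,T+h]$ with $|T|\sim|\bm e^\top\bb|\,|z|$, and
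$\|\bx_0+s\bm e\|=O(|z|)$. By \eqref{bound}, the integral in the theorem is
$O(|z|)\,o(1/|z|)=o(1)$. It is continuous in $z$, and hence bounded. \qed

\subsection*{A.5\quad Proof of Theorem \ref{thm:ml}}

Since $f_2(t)=\int_{\delta_1}^{\delta_2}g(z-t)\,dz$, Tonelli's theorem gives, for every
$T$,
\begin{equation}\label{int}
0<\int_T^\infty f_2(t)\,dt=\int_{\delta_1}^{\delta_2}G(z-T)\,dz
\le(\delta_2-\delta_1)\int_T^\infty g(\delta_2-t)\,dt<\infty .
\end{equation}
Hence the $\delta_2$-component $g(\delta_2-t)/f_2(t)$ has upper limit at least
$1/(\delta_2-\delta_1)$ as $t\to\infty$.

The inner product of the $\bb$-part with $\bb$ is $t\,(\log f_2)'(t)$. If it tended to
zero, then $(\log f_2)'(t)\ge-1/t$ for large $t$. The function $tf_2(t)$ would eventually
be positive and nondecreasing, which contradicts the finiteness in \eqref{int}. \qed

\end{document}
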